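\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\B}{\mathcal B}

\title{\Large\bf Bloc Voting Beyond Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a set of rankings of $m$ candidates $k$-stable if, whenever an odd number of voters choose their rankings from it, each of the $k$ winners under Bloc voting beats each non-winner head-to-head, however ties are broken. The single-peaked rankings are known to be $k$-stable for $k\ge m/2$. We characterize all $k$-stable sets and show that their maximum size is exactly $k!\,(m-k)!\,\bigl(1+\sum_{i=1}^{\min(k,m-k)}i^{-2}\bigr)$. For each $t$, we also find the largest set that is $k$-stable for every $k\ge t$ and prove that it is unique up to renaming the candidates. When $t\ge m/2$, it consists of the rankings that are single-peaked apart from the order of their first $t$ places. When $t=1$, it consists of the $\binom{m}{\lfloor m/2\rfloor}$ shuffles of two party lists.
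\end{abstract}

\noindent{\footnotesize{\bf Mathematics Subject Classification:} 91B12; 91B14; 05D05}

\section{Introduction}
In a Bloc election with $k$ seats, each voter names $k$ candidates and the $k$ candidates named most often are elected. The method never compares two candidates directly, and a majority of the voters may well prefer one of the losers to one of the winners. A winning set in which every winner beats every loser is called Gehrlein-stable.

Calver, Pallan, Park and Wilson \cite{CPPW} recently found a setting in which Bloc voting always produces such a set. It is enough that there is an odd number of voters, that their preferences are single-peaked, and that at least half of the $m$ candidates are elected. With fewer seats, the conclusion can fail.

In this article, we ask how special single-peaked preferences are in this respect. On which sets of rankings, or \emph{domains}, does Bloc voting always elect a Gehrlein-stable set, and how many rankings can such a domain contain? Throughout, we assume that the number of voters is odd, and we require stability however ties are broken.

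We first describe all of these domains. The candidates who appear on some ballots but not all must form pairs of rivals, with each ballot naming exactly one candidate from each pair, and a simple condition on the order of any two candidates must hold. It follows that the threshold $m/2$ cannot be lowered on any domain in which every candidate can be ranked first.

We then solve three extremal problems. If the number of seats $k$ is fixed, the largest domain has
\[
k!\,(m-k)!\,\Bigl(1+\frac1{1^2}+\frac1{2^2}+\cdots+\frac1{\min(k,m-k)^2}\Bigr)
\]
rankings, where the last factor increases to $1+\pi^2/6$. If one domain must serve for every $k\ge t$, the maximum is $t!$ times the sum of the $t+1$ largest binomial coefficients $\binom{m-t}{i}$. In this case the largest domain is unique up to renaming, and it arranges the candidates from left to right, although no such arrangement is assumed. Finally, the single-peaked domain is the unique largest one on which the theorem of \cite{CPPW} holds and continues to hold when candidates withdraw.

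Stable committees were introduced in \cite{G85}, and they are studied on several particular domains in \cite{AEFLS}. Axiomatic properties of Bloc voting are discussed in \cite{EFSS}. The closest work to ours fixes a single-winner method and looks for the domains on which it is independent of irrelevant alternatives. This is done for the Borda count in \cite{BPT}, and for plurality and the Borda count in \cite{DM}. The sizes of these domains are determined in \cite{MRZ}, where it is also observed that a plurality domain has at most two first-ranked candidates. Our characterization reduces to this last condition when $k=1$. A different characterization of the single-peaked domain is given in \cite{P18}. We know of no earlier treatment of our questions for general $k$. The combinatorial ideas that we borrow are credited where they are used.

Section 2 contains the definitions, and Section 3 illustrates them with four candidates. In Section 4 we prove the characterization and the three extremal results for any number of candidates. Section 5 concludes.

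\section{Bloc Voting, Domains and Stable Sets}

There are $m\ge2$ candidates, and $k$ winners are to be chosen, where $1\le k<m$. A \emph{ranking} is a strict linear order of the candidates, and a \emph{domain} $\D$ is a nonempty set of rankings. A \emph{profile} over $\D$ assigns a ranking in $\D$ to each of an odd number of voters. Candidate $a$ \emph{beats} candidate $b$ if a majority of the voters rank $a$ above $b$.

A ranking \emph{approves} its top $k$ candidates, and a candidate receives one vote from each voter who approves them. A \emph{winning set} under Bloc voting is a set of $k$ candidates, each of whom has at least as many votes as every candidate outside the set.

\begin{definition}
A set of candidates is Gehrlein-stable if each of its members beats each non-member. A domain $\D$ is $k$-stable if, in every profile over $\D$, every winning set of size $k$ is Gehrlein-stable.
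\end{definition}

Two different sets of the same size cannot both be Gehrlein-stable. Hence on a $k$-stable domain the winning set is unique, and each winner has strictly more votes than each loser.

Suppose the candidates are placed on an axis $C_1,\dots,C_m$. A ranking is \emph{single-peaked} \cite{B48} if, for every $j$, its top $j$ candidates form an interval of the axis. The $2^{m-1}$ rankings of this kind form the \emph{single-peaked domain} of the axis. In our terms, \cite[Proposition 4.6]{CPPW} states that this domain is $k$-stable for every $k\ge m/2$.

\section{Stable Domains with Four Candidates}

Let the candidates be $A,B,C,D$, and write $ABCD$ for the ranking $A\succ B\succ C\succ D$. The single-peaked domain has eight rankings, and it is $2$-stable and $3$-stable. Our first example shows that it is not enough for every three candidates to be single-peaked on an axis of their own.

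\begin{example}\label{ex_star}
Three voters have ranking $ABCD$, two have $ACBD$ and two have $ADCB$. Among any three candidates there is one whom nobody ranks last, so each triple is single-peaked. For $k=2$ the vote totals of $A,B,C,D$ are $7,3,2,2$, and the winning set is $AB$. However, $C$ beats $B$ by four votes to three.
\end{example}

If only $k=2$ matters, we can do better than eight rankings.

\begin{example}\label{ex_nine}
Take the four rankings that approve $A$ and $B$, the four that approve $B$ and $C$, and the ranking $CDBA$. If a majority approves the same two candidates, then these two win and are Gehrlein-stable. Otherwise $B$ and $C$ win. Only the voters who approve $A$ can prefer $A$ to a winner, and they are a minority. The same holds for $D$. So these nine rankings form a $2$-stable domain.
\end{example}

On the other hand, giving up two single-peaked rankings makes Bloc voting stable for every number of seats.

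\begin{example}\label{ex_six}
Consider two party lists, $B\succ A$ and $C\succ D$. The six rankings that respect both lists are single-peaked on the axis $A,B,C,D$, so they form a $2$-stable and $3$-stable domain. It is also $1$-stable, since either $B$ or $C$ is ranked first by a majority.
\end{example}

We will see that the sizes nine, eight and six are the largest possible for $k=2$, for all $k\ge2$ and for all $k\ge1$, respectively.

\section{Any Number of Candidates}

\subsection{Rivals}

Fix $\D$ and $k$. Let $S_a\subseteq\D$ be the set of rankings that approve $a$, and let $S_{a,b}\subseteq\D$ be the set of rankings with $a\succ b$. Call $a$ \emph{contested} if $S_a$ is neither empty nor all of $\D$.

\begin{theorem}\label{char}
A domain $\D$ is $k$-stable if and only if both of the following hold.
\begin{enumerate}
\item[(R)] The contested candidates can be divided into pairs so that every ranking in $\D$ approves exactly one member of each pair.
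\item[(O)] If some ranking in $\D$ approves $a$ but not $b$, then $a\succ b$ in every ranking in $\D$ that approves both, or $a\succ b$ in every ranking in $\D$ that approves neither.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (R) holds. In any profile, exactly one member of each pair is approved by a majority. So exactly $k$ candidates are approved by a majority, and they are the winners. Suppose (O) also holds, and let $a$ be a winner and $b$ a loser. Some voter approves $a$ but not $b$. By (O), either everyone who approves $a$ prefers $a$ to $b$, or everyone who does not approve $b$ prefers $a$ to $b$. Both groups are majorities, so $a$ beats $b$.

If (R) holds and (O) fails for $a$ and $b$, take three voters. The first approves $a$ but not $b$, the second approves both and has $b\succ a$, and the third approves neither and has $b\succ a$. Then $a$ wins and $b$ loses, although $b$ beats $a$.

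It remains to show that a $k$-stable domain satisfies (R). Give the rankings positive real weights, and write $w(S)$ for the total weight of $S\subseteq\D$. The hyperplanes $w(S)=w(S')$, for disjoint nonempty sets $S$ and $S'$, cut the positive orthant into open cones. Call the hyperplanes \emph{walls} and the cones \emph{chambers}. Within a chamber, all comparisons of vote totals and all head-to-head results are constant. Each chamber contains an integer point with odd sum, that is, a profile. So each chamber has a unique winning set, which is Gehrlein-stable.

Suppose two chambers are separated by a single wall $H$, and $a$ wins in the first but loses in the second. Then some $b$ loses in the first and wins in the second. Both $w(S_a)-w(S_b)$ and $w(S_{a,b})-w(S_{b,a})$ change sign, so each of these linear forms defines $H$. Every ranking has a nonzero coefficient in the second form, and hence also in the first. Thus $S_b=\D\setminus S_a$, and $H$ is the wall $w(S_a)=w(\D)/2$.

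Two chambers that agree on the sign of $w(S_a)-w(\D)/2$ can be joined by a segment that keeps this sign and crosses walls one at a time. So this sign alone determines whether $a$ wins. When one ranking has more than half of the weight, the winners are the candidates it approves. Therefore, in every chamber, $a$ wins if and only if $w(S_a)>w(\D)/2$.

Now let $\emptyset\ne S\subsetneq\D$, and take two chambers separated only by the wall $w(S)=w(\D\setminus S)$. In passing from one to the other, the candidates with $S_a=S$ leave the winning set, those with $S_a=\D\setminus S$ enter it, and nothing else changes. The two groups therefore have the same size, and matching them gives (R).
\end{proof}

When (R) holds, we fix such a division and call the members of a pair \emph{rivals}. If there are $r$ pairs, then $k-r$ candidates are always approved and $m-k-r$ are never approved. So $r\le\min(k,m-k)$, and only $k+r\le 2k$ candidates can receive a vote. This shows that the threshold in \cite{CPPW} is not a peculiarity of single-peaked preferences.

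\begin{corollary}
If every candidate is ranked first by some ranking in $\D$, then $\D$ is not $k$-stable for any $k<m/2$.
\end{corollary}

We say that two pairs of rivals \emph{cross} if all four ways of approving one member of each occur in $\D$.

\medskip
\noindent\textbf{Observation:} Suppose (R) and (O) hold, and $a$ and $b$ belong to two pairs that cross. Then the rankings that approve both $a$ and $b$ agree on their order, and so do the rankings that approve neither. Indeed, (O) applies to $(a,b)$ and to $(b,a)$. Since rankings of both kinds exist, the two applications must use different alternatives.

\subsection{A Fixed Number of Winners}

To bound the size of a $k$-stable domain, we need an inequality for pairs of sets. It is in the spirit of Bollob\'as's inequality \cite{B65}, and like the standard proof of that result, the proof adds up the probabilities of disjoint events.

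\begin{proposition}\label{pairs}
For $1\le i\le r$, let $U_i$ and $V_i$ be subsets of $\{1,\dots,r\}\setminus\{i\}$. Suppose that $j\in U_i$ or $i\in V_j$ whenever $i\ne j$. Then
\[
\sum_{i=1}^r\frac1{(|U_i|+1)(|V_i|+1)}\le\sum_{i=1}^r\frac1{i^2}.
\]
\end{proposition}

\begin{proof}
Fix $T>0$, and let $\Pi_1,\dots,\Pi_r$ be independent Poisson processes of rate $1$ on $[0,T]$. Let $Z_i$ be the event that $\Pi_i$ has a point $s_i$ such that no $\Pi_j$ with $j\in U_i$ has a point before $s_i$, and no $\Pi_j$ with $j\in V_i$ has a point after $s_i$. If $Z_i$ and $Z_j$ both occur with $s_j<s_i$, then $j\notin U_i$ and $i\notin V_j$, which is impossible. So these events are almost surely disjoint. Each requires at least one point, and hence $\sum_i\Pr(Z_i)\le1-e^{-rT}$.

Given that $\Pi_i$ is nonempty, a point chosen from it uniformly at random is uniform on $[0,T]$ and independent of the other processes. Therefore
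\[
\Pr(Z_i)\ge\frac{1-e^{-T}}{T}\int_0^T e^{-|U_i|s-|V_i|(T-s)}\,ds.
\]
Combining the two bounds gives
\[
\sum_{i=1}^r\int_0^T e^{-|U_i|s-|V_i|(T-s)}\,ds\le T\,\frac{1-e^{-rT}}{1-e^{-T}}=\sum_{i=1}^r Te^{-(i-1)T}.
\]
The result follows on multiplying by $e^{-T}$ and integrating over $T>0$.
\end{proof}

Write $\Phi(r)=1+\sum_{i=1}^r i^{-2}$.

\begin{theorem}\label{one_k}
For $1\le k<m$, the maximum size of a $k$-stable domain is
\[
k!\,(m-k)!\;\Phi\bigl(\min(k,m-k)\bigr).
\]
\end{theorem}

\begin{proof}
\emph{Construction.} We generalize Example \ref{ex_nine}. Call the candidates $x_1,\dots,x_k$ and $y_1,\dots,y_{m-k}$, and let $X=\{x_1,\dots,x_k\}$. Let $\D_0$ consist of all rankings that approve $X$. For $1\le i\le\min(k,m-k)$, let $\D_i$ consist of all rankings that approve $(X\setminus\{x_i\})\cup\{y_i\}$, place $y_i$ below $x_1,\dots,x_{i-1}$, and place $x_i$ above $y_1,\dots,y_{i-1}$. Then $|\D_i|=k!\,(m-k)!/i^2$. For larger $i$, let $\D_i$ be empty. The union of all the $\D_i$ has the stated size.

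Consider a profile over this union. If a majority of the voters lie in one $\D_i$, then the set they approve wins and is Gehrlein-stable. Otherwise $X$ wins. A voter who prefers $y_j$ to $x_i$ must lie in $\D_i$ or $\D_j$, and when $i\ne j$ the definition rules out $\D_{\max(i,j)}$. So these voters are a minority, and $X$ is Gehrlein-stable.

\emph{Upper bound.} Define the \emph{density} of a set $S$ of rankings by $\rho(S)=|S|/(k!\,(m-k)!)$. We show by induction on $r$ that $\rho(\D)\le\Phi(r)$ whenever $\D$ satisfies (R) and (O) with $r$ pairs of rivals. For the induction we allow any $0\le k\le m$. If $r=0$, all rankings approve the same set, and $\rho(\D)\le1$.

Let $r\ge1$. Name the pairs $\{x_i,y_i\}$ so that $Y_i=S_{y_i}$ contains at most half of the rankings in $\D$. Deleting some of the pairs from every ranking, and lowering $k$ by their number, gives a domain $\D'$ that still satisfies (R) and (O). By induction, its density $\rho(\D')$, computed with the new $k$ and $m$, is less than $\Phi(r)$.

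Two pairs $i\ne j$ divide $\D$ into four \emph{classes}, according to which of their members are approved. If $\D'$ is obtained by deleting these two pairs, a ranking in $\D'$ comes from at most $k(k-1)(m-k)(m-k-1)$ rankings in a given class. So each class has density at most $\rho(\D')$. This bound is halved if the rankings in the class agree on the order of the two approved members of the pairs. It is halved, independently, if they agree on the order of the two unapproved members. We can now dispose of three cases.
\begin{enumerate}
\item For some $i\ne j$, the sets $Y_i$ and $Y_j$ are equal or complementary. Then the approved member of pair $i$ is determined by that of pair $j$. Deleting pair $i$ alone gives $\rho(\D)\le\rho(\D')$.
\item Two pairs cross. By the Observation, each of their four classes has density at most $\rho(\D')/4$, so $\rho(\D)\le\rho(\D')$.
\item For some $i$ and $j$ we have $Y_i\subsetneq Y_j$, and the rankings outside $Y_j$ agree on the order of $x_i$ and $x_j$ or agree on the order of $y_i$ and $y_j$. These rankings form a class, so $\rho(\D)\le2\rho(\D\setminus Y_j)\le\rho(\D')$.
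\end{enumerate}

Assume that none of these cases occurs. No two of the sets $Y_i$ cover $\D$, since they would then be complementary. As no pairs cross, any two of the $Y_i$ are disjoint or strictly nested. Let $\D_0$ be the set of rankings in no $Y_i$, and let $\D_i$ be the set of rankings for which $Y_i$ is the smallest of these sets containing them. Then $\D_0,\dots,\D_r$ partition $\D$, and within each part all rankings approve the same set. In particular, $\rho(\D_0)\le1$.

For $i\ge1$, let $U_i$ be the set of $j\ne i$ such that every ranking in $\D_i$ places the approved member of pair $j$ above $y_i$. Let $V_i$ be the set of $j\ne i$ such that every ranking in $\D_i$ places the unapproved member of pair $j$ below $x_i$. In $\D_i$, candidate $y_i$ is last among $|U_i|+1$ specified approved candidates, and $x_i$ is first among $|V_i|+1$ specified unapproved candidates. Hence
\begin{equation}\label{part}
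\rho(\D_i)\le\frac1{(|U_i|+1)(|V_i|+1)}.
\end{equation}
We claim that $j\in U_i$ or $i\in V_j$ whenever $i\ne j$.
\begin{itemize}
\item If $Y_i$ and $Y_j$ are disjoint, some ranking lies in neither, so (O) applies to $(x_j,y_i)$. Thus $x_j\succ y_i$ throughout $Y_i$ or throughout $Y_j$. In the first case $j\in U_i$, and in the second $i\in V_j$.
\item If $Y_i\subsetneq Y_j$, apply (O) to $(y_j,y_i)$. Since Case 3 does not occur, $y_j\succ y_i$ throughout $Y_i$, so $j\in U_i$.
\item If $Y_j\subsetneq Y_i$, apply (O) to $(x_j,x_i)$. Since Case 3 does not occur, $x_j\succ x_i$ throughout $Y_j$, so $i\in V_j$.
\end{itemize}
Proposition \ref{pairs} and (\ref{part}) now give $\rho(\D)\le\Phi(r)$.
\end{proof}

\subsection{Every Number of Winners above a Threshold}

The theorem of \cite{CPPW} concerns a single domain that works for a whole range of $k$. Fix $1\le t<m$ and put $n=m-t$. We now look for the largest domain that is $k$-stable for every $k$ with $t\le k<m$.

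Place the candidates on an axis $C_1,\dots,C_m$. For $0\le p\le m$, let $\E_{t,p}$ be the set of rankings whose top $k$ candidates, for every $k\ge t$, form an interval containing $C_p$ or $C_{p+1}$. (If $p=0$ or $p=m$, only one of these two candidates exists.) Let $\E_t=\E_{t,\lfloor m/2\rfloor}$.

If $t\ge m/2$, every interval of at least $t$ candidates contains $C_{\lfloor m/2\rfloor}$ or $C_{\lfloor m/2\rfloor+1}$. Then $\E_t$ consists of the single-peaked rankings with their first $t$ places rearranged in any way. At the other extreme, $\E_1$ consists of the shuffles of the lists $C_p\succ\dots\succ C_1$ and $C_{p+1}\succ\dots\succ C_m$ with $p=\lfloor m/2\rfloor$, as in Example \ref{ex_six}.

Let $\Sigma(j,s)$ be the sum of the $s$ largest entries in row $j$ of Pascal's triangle, padded with zeros. Thus $\Sigma(j,0)=0$, and $\Sigma(j,s)=2^j$ for $s\ge j+1$. This function is nondecreasing and concave in $s$, and Pascal's rule gives
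\begin{equation}\label{pascal}
\Sigma(j,s)=\Sigma(j-1,s+1)+\Sigma(j-1,s-1)\qquad(j,s\ge1).
\end{equation}

\begin{proposition}\label{construct}
The domain $\E_t$ is $k$-stable for $t\le k<m$, and $|\E_t|=t!\,\Sigma(n,t+1)$. If $|\E_{t,p}|\ge|\E_t|$, then $\E_{t,p}$ is $\E_t$ or its mirror image.
\end{proposition}

\begin{proof}
Let $k\ge t$. Given a profile over $\E_t$, order the voters by the position of the interval they approve, and let $W$ be the interval of the median voter. A candidate $C_i$ with $i\le\lfloor m/2\rfloor$ is approved by an initial segment of the voters, and any other candidate by a final segment. So the candidates approved by a majority are those in $W$, and $W$ wins.

Let $a\in W$ and let $b$ lie to the left of $W$. Consider the median voter or any later voter. This voter does not approve $b$, so the candidates they rank at or above $b$ form an interval. It contains $b$ and the voter's top $k$, and hence it contains $a$. Thus $a$ beats $b$. Losers on the right are treated symmetrically.

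Counting rankings by how many of $C_1,\dots,C_p$ are in the top $t$ gives
\[
|\E_{t,p}|=t!\sum_{i=0}^t\binom{n}{p-i}.
\]
For $p=\lfloor m/2\rfloor$ these are $t+1$ central coefficients, so their sum is $\Sigma(n,t+1)$. If $t\ge m/2$, then $\E_{t,p}\subseteq\E_t$ for every $p$. If $t<m/2$ and $p<\lfloor m/2\rfloor$, replacing $p$ by $p+1$ increases the sum by $\binom n{p+1}-\binom n{p-t}>0$. Since $\E_{t,m-p}$ is the mirror image of $\E_{t,p}$, the last statement follows.
\end{proof}

For the upper bound, we count the tops and the bottoms of the rankings separately. We use Pajor's form of the Sauer--Shelah lemma (see \cite{ARS}): for any family $\mathcal F$ of subsets of a finite set, there are at least $|\mathcal F|$ sets $I$ such that every subset of $I$ has the form $F\cap I$ with $F\in\mathcal F$.

\begin{proposition}\label{tops}
Let $\D$ be $t$-stable, with $r$ pairs of rivals. Then at most $(r+1)\,t!$ ordered lists occur as the first $t$ places of a ranking in $\D$. If equality holds, then exactly $r+1$ sets occur as the top $t$.
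\end{proposition}

\begin{proof}
Let $G$ be any graph on $r$ vertices with an acyclic orientation. Let $c=c(G)$ be its number of cliques, including the empty one, and let $e(G)$ be the number of orderings of the vertices that respect the orientation. We first show by induction that
\begin{equation}\label{cliques}
c(G)\,e(G)\le(r+1)!,\quad\text{with strict inequality if $G$ has an edge.}
\end{equation}
This is clear for $r=0$. Otherwise, let $M$ be the set of sources. No two of them are adjacent. Let $c_x$ be the number of cliques containing $x\in M$, and let $c_0$ be the number of cliques disjoint from $M$. Then $c=c_0+\sum_{y\in M}c_y$. Removing $x$ from a clique shows that $c_x\le c_0$, so $c(G-x)=c-c_x\ge\sum_{y\in M}c_y$. Therefore
\[
c\,e(G)=c\sum_{x\in M}e(G-x)\le r!\sum_{x\in M}\Bigl(1+\frac{c_x}{c-c_x}\Bigr)\le r!\,(|M|+1).
\]
Since $|M|\le r$, with strict inequality if there is an edge, (\ref{cliques}) follows.

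Now let the vertices of $G$ be the pairs of rivals, with an edge between two pairs if they cross. Mark one member of each pair, and encode a top-$t$ set by the pairs whose marked member it contains. Every set $I$ supplied by Pajor's lemma is a clique, so there are at most $c(G)$ top-$t$ sets.

By the Observation, all rankings with a given top-$t$ set agree on the order of the approved members of two crossing pairs. This orients $G$ acyclically. So the set occurs in at most $t!\,e(G)/r!\le(r+1)\,t!/c(G)$ orders, and summing over the sets gives the bound. Equality forces $G$ to have no edges. Then there are at most $c(G)=r+1$ sets, and there cannot be fewer, since each has at most $t!$ orders.
\end{proof}

For the next two propositions, suppose $\D$ is $k$-stable for $t\le k<m$. For $0\le j\le n$, let $\B_j$ be the family of sets that occur as the bottom $j$ candidates of a ranking in $\D$. For $1\le j\le n$, let $\Gamma_j$ be the bipartite graph joining each member of $\B_{j-1}$ to the members of $\B_j$ that contain it. This graph has no isolated vertices. Each step of a walk in $\Gamma_j$ adds or removes one candidate.

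\begin{proposition}\label{paths}
The graph $\Gamma_j$ is a disjoint union of paths, and no candidate is both added and removed along one of these paths.
\end{proposition}

\begin{proof}
Call two candidates \emph{$i$-rivals} if they are rivals for $k=m-i$. By (R), if two members of $\B_i$ differ by exchanging one candidate for another, then these two candidates are $i$-rivals. A vertex of $\Gamma_j$ with three neighbors would therefore give some candidate two $j$-rivals or two $(j-1)$-rivals. So all degrees are at most two.

Consider a walk that never immediately retraces a step, and let $z_1,z_2,\dots$ be the candidates it alternately adds and removes. Consecutive terms are distinct, and they are alternately $j$-rivals and $(j-1)$-rivals. Suppose some candidate is both added and removed, and choose $h<l$ with $z_h=z_l$ and with $l-h$ odd and as small as possible. Then $l-h\ge3$, and $\{z_h,z_{h+1}\}$ and $\{z_{l-1},z_l\}$ are pairs of rivals of the same kind. Hence $z_{h+1}=z_{l-1}$, contradicting minimality. In particular, $\Gamma_j$ has no cycles.
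\end{proof}

For $B\in\B_j$, let $\beta(B)\ge1$ be the number of orders in which $B$ occurs at the bottom of a ranking in $\D$. Let $P_j(s)$ be the sum of the $s$ largest values of $\beta$ on $\B_j$, again padded with zeros. Call level $j$ \emph{tight} if $s=|\B_j|$ satisfies $s\le j+1$ and $P_j(s)=\Sigma(j,s)$. The recursion in the next proof is modeled on Kleitman's solution of the Littlewood--Offord problem \cite{K70}.

\begin{proposition}\label{bottoms}
We have $P_j(s)\le\Sigma(j,s)$ for $0\le j\le n$ and all $s\ge0$. If level $j\ge1$ is tight, then $\Gamma_j$ is a single path and level $j-1$ is tight.
\end{proposition}

\begin{proof}
The inequality is clear for $j=0$. For the inductive step we may assume $1\le s\le|\B_j|$. Choose $s$ members of $\B_j$ with the largest values of $\beta$. Suppose $u$ members of $\B_{j-1}$ are adjacent to at least one chosen set, and $v$ are adjacent to two. By Proposition \ref{paths}, $u+v\le2s$ and $v\le s-1$. For a chosen set $B$, the number $\beta(B)$ is at most the sum of $\beta$ over its neighbors. Hence
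\begin{equation}\label{chain}
\begin{aligned}
P_j(s)&\le P_{j-1}(u)+P_{j-1}(v)\le\Sigma(j-1,u)+\Sigma(j-1,v)\\
&\le\Sigma(j-1,2s-v)+\Sigma(j-1,v)\le\Sigma(j,s),
\end{aligned}
\end{equation}
where the last step uses concavity and (\ref{pascal}).

Suppose level $j$ is tight, and take $s=|\B_j|$. Then $u=|\B_{j-1}|$, and equality holds throughout (\ref{chain}). Let $d_1\ge d_2\ge\cdots$ be the entries of row $j-1$ of Pascal's triangle. If $v\le s-2$, the two sides of the last inequality differ by at least $d_{s-1}-d_{s+2}$. This is positive, because $s-1\le j$ and no positive entry occurs more than twice in a row. So $v=s-1$, and $\Gamma_j$ is connected.

Equality also gives $P_{j-1}(u)=\Sigma(j-1,u)$ and $P_{j-1}(v)=\Sigma(j-1,v)$. It remains to check that $u\le j$. If $s<j$, this follows from $u\le s+1$. Otherwise $v$ is $j-1$ or $j$, and
\[
u-v\le P_{j-1}(u)-P_{j-1}(v)\le2^{j-1}-\Sigma(j-1,v)=j-v.\qedhere
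\]
\end{proof}

\begin{theorem}\label{all_k}
Let $1\le t<m$. If $\D$ is $k$-stable for every $k$ with $t\le k<m$, then
\[
|\D|\le t!\;\Sigma(m-t,\,t+1).
\]
Equality holds if and only if $\D=\E_t$ for some arrangement of the candidates on an axis.
\end{theorem}

\begin{proof}
For $B\in\B_n$, let $\tau(B)\le t!$ be the number of orders in which the complement of $B$ occurs at the top of a ranking in $\D$. Write $\sum_B\tau(B)=\sigma\,t!$ and $s=\min(t,n)+1$. If there are $r$ pairs of rivals for $k=t$, Proposition \ref{tops} gives $\sigma\le r+1\le s$. Extend $P_n$ and $\Sigma(n,\cdot)$ to real arguments by linear interpolation. By Proposition \ref{bottoms},
\[
|\D|\le\sum_{B\in\B_n}\tau(B)\beta(B)\le t!\,P_n(\sigma)\le t!\,\Sigma(n,\sigma)\le t!\,\Sigma(n,s)=t!\,\Sigma(n,t+1).
\]
By Proposition \ref{construct}, the domain $\E_t$ attains this bound.

Now suppose that $\D$ attains it. Since $\Sigma(n,\cdot)$ is strictly increasing on $[0,n+1]$, we have $\sigma=r+1=s$. Then $|\B_n|=s$ by Proposition \ref{tops}, and level $n$ is tight. By Proposition \ref{bottoms}, each of $\Gamma_1,\dots,\Gamma_n$ is a single path.

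We build the axis inward from its two ends. At stage $j$ we will have distinct candidates $a_1,\dots,a_p$ and $b_1,\dots,b_q$, with $p,q\le j$, such that
\begin{equation}\label{lists}
\B_j=\{L_i\cup R_{j-i}: j-q\le i\le p\},
\end{equation}
where $L_i=\{a_1,\dots,a_i\}$ and $R_i=\{b_1,\dots,b_i\}$. At stage $0$ both lists are empty.

Suppose (\ref{lists}) holds and $j<n$. Two members of $\B_j$ can have a common neighbor in $\Gamma_{j+1}$ only if their indices $i$ are consecutive, and that neighbor is then their union. So the path $\Gamma_{j+1}$ visits the members of $\B_j$ in order, passing through these unions. It has at most two further vertices, one at each end, of the forms
\[
L_{j-q}\cup R_q\cup\{y\}\quad\text{and}\quad L_p\cup R_{j-p}\cup\{x\}.
\]
Walking from the first end to the second, we remove $y,b_q,\dots,b_{j-p+1}$ and add $a_{j-q+1},\dots,a_p,x$, omitting $y$ or $x$ if the corresponding vertex is absent. By Proposition \ref{paths}, $x$ and $y$ are distinct and belong to neither list. Setting $a_{p+1}=x$ and $b_{q+1}=y$, when they exist, gives (\ref{lists}) for $j+1$.

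After stage $n$, take the axis that begins $a_1,\dots,a_p$, continues with any unlisted candidates, and ends $b_q,\dots,b_1$. By (\ref{lists}), for every $k\ge t$ the top $k$ candidates of a ranking in $\D$ form an interval containing $C_p$ or $C_{p+1}$. Thus $\D\subseteq\E_{t,p}$, and Proposition \ref{construct} completes the proof.
\end{proof}

The cases $t=\lceil m/2\rceil$ and $t=1$ give the following.

\begin{corollary}
A domain that is $k$-stable for every $k\ge m/2$ has at most $\lceil m/2\rceil!\;2^{\lfloor m/2\rfloor}$ rankings. Equality holds exactly when it is a single-peaked domain with the first $\lceil m/2\rceil$ places rearranged in all possible ways. A domain that is $k$-stable for every $k$ has at most $\binom m{\lfloor m/2\rfloor}$ rankings. Equality holds exactly when it consists of the shuffles of two lists of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$.
\end{corollary}

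\subsection{Withdrawal of Candidates}

When $k\ge m/2$, the order of the top half of a ranking has no effect on the vote totals, and the largest domain leaves this order free. It begins to matter if candidates may withdraw. Call $\D$ \emph{stable under withdrawals} if its restriction to each set $X$ of candidates is $k$-stable whenever $|X|/2\le k<|X|$. A restriction of a single-peaked domain is single-peaked, so by \cite{CPPW} the single-peaked domain has this property.

The bound in the next theorem is Raynaud's bound for domains in which every triple is single-peaked, and the recursion on last-ranked candidates is also standard; see \cite{MRZ,S19}. Many domains of that kind attain the bound: for $m=9$ there are more than a million up to renaming \cite{MRZ}. The new point is that Bloc voting singles out one of them.

\begin{theorem}\label{withdraw}
If $\D$ is stable under withdrawals, then $|\D|\le2^{m-1}$. Equality holds if and only if $\D$ is the single-peaked domain of some axis.
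\end{theorem}

\begin{proof}
We use induction on $m$, the case $m=2$ being clear. Let $m\ge3$. By (R) with $k=m-1$, at most two candidates are ever ranked last. By induction, at most $2^{m-2}$ rankings have a given candidate last, which proves the bound.

Suppose equality holds, and let $a$ and $b$ be the two last-ranked candidates. By induction, deleting $a$ from $\D$ leaves the single-peaked domain of some axis. By counting, each ranking in that domain, followed by $a$, belongs to $\D$. Since $b$ can be last, $b$ is an end of this axis. The same statements hold with $a$ and $b$ exchanged.

A single-peaked domain determines its axis up to reversal, because its top-two sets are the adjacent pairs. Deleting both $a$ and $b$ therefore shows that the two axes arrange the other candidates in the same order $z_1,\dots,z_{m-2}$, up to reversal. If $m=3$, or if $a$ and $b$ are attached at opposite ends, then we may label this order so that every ranking in $\D$ is single-peaked on $a,z_1,\dots,z_{m-2},b$, and we are done.

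Otherwise $m\ge4$, and we may assume that both $a$ and $b$ are attached next to $z_1$. In the restriction of $\D$ to $\{a,b,z_1,z_2\}$, each of $\{z_1,a\}$, $\{z_1,b\}$ and $\{z_1,z_2\}$ then occurs as a top-two set, as in Example \ref{ex_star}. This contradicts (R) for $k=2$, since $a$ would be the rival of both $b$ and $z_2$.
\end{proof}

Table \ref{sizes} illustrates Theorems \ref{one_k}, \ref{all_k} and \ref{withdraw} for four to seven candidates.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|cccc}
Stability required & $m=4$ & $m=5$ & $m=6$ & $m=7$\\
\hline
for $k=\lceil m/2\rceil$ only & 9 & 27 & 85 & 340\\
for every $k\ge m/2$ & 8 & 24 & 48 & 192\\
for every $k\ge2$ & 8 & 14 & 28 & 50\\
for every $k$ & 6 & 10 & 20 & 35\\
under withdrawals & 8 & 16 & 32 & 64
\end{tabular}
\end{center}
\caption{The maximum number of rankings in a stable domain.}\label{sizes}
\end{table}

\section{Conclusion}

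We have characterized the domains on which every Bloc winning set, for every odd number of voters, is Gehrlein-stable. On such a domain the contested seats are decided by separate majority votes between pairs of rivals. For a fixed number of seats, the maximum size of the domain is less than $1+\pi^2/6$ times the number of rankings that produce any one ballot.

When the same domain must work for every number of seats above a threshold, a left-right axis appears without being assumed. For the threshold $m/2$ of \cite{CPPW}, the largest domain is single-peaked apart from the order of the top half of each ranking, and allowing withdrawals removes that freedom too. If every number of seats is allowed, the largest domain is that of two party lists.

We have not classified the domains that attain the bound in Theorem \ref{one_k}. It would also be interesting to know how much larger a domain can be if the winning set only has to contain the Condorcet winner, or only has to be locally stable in the sense of \cite{AEFLS}.

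\end{document}
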